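# A short proof that the Boolean and free Meixner classes coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider states on non-commutative polynomials with zero means and identity covariance. Anshelevich proved that among them the Boolean and free Meixner classes are the same. He also proved that this class is described by a quadratic equation for either cumulant generating function, or by a Fock space model. We give a short self-contained proof of the whole statement, in any finite number of variables and without assuming faithfulness. It rests on computing two moments of the Appell generating function. An appendix verifies the matricial continued fraction for states that have monic orthogonal polynomials.

## 1. Introduction

In 1934, Meixner [Mei34] found all orthogonal polynomials with a generating function of the form
$$\sum_{n\ge 0}\frac{1}{n!}P_n(x)z^n=\exp\bigl(xu(z)-\ell(u(z))\bigr).$$
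Their orthogonality measures reappeared in statistics as the generators of exponential families whose variance is quadratic in the mean [Mor82, Fei86]. For non-commuting variables, the exponential has a Boolean and a free substitute,
$$A(\mathbf z)=(1-\mathbf x\cdot\mathbf z)^{-1}\bigl(1-\eta(\mathbf z)\bigr),\qquad K(\mathbf z)=\bigl(1-\mathbf x\cdot\mathbf z+R(\mathbf z)\bigr)^{-1},$$
where $\eta$ and $R$ generate the Boolean and free cumulants of a state. Each substitute leads to its own version of Meixner's problem.

The main result of Anshelevich's paper [Ans09, Propositions 5–7] concerns states with zero means and identity covariance. It says that the two problems have the same solutions, and describes them by a quadratic equation for $R$, a quadratic equation for $\eta$, and an operator model. The proof has three parts.

- A change of variables turns $K$ into $A$.
- The description of the free Meixner states is taken from [Ans07]. Its proof there uses the representation theorem of [Ans08a], a bijection between words in Fock space operators and nested non-crossing partitions, and an operator formula for free cumulants. An earlier proof [Ans08b], by lowering operators, treats faithful states.
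- The equation for $R$ is transferred to $\eta$. A two-state version of this step is in [Ans10, Proposition 4].

We keep the first part, which takes one line, and replace the other two. For centered variables, the first and second derivatives of $\eta$ are moments of $A$:
$$\varphi[x_jA]=D_j\eta,\qquad \varphi[x_jx_iA]=D_iD_j\eta .$$
If $A$ is expanded in orthogonal polynomials, only those of degree at most two contribute to these moments, and the quadratic equation can be read off. For the converse we compare coefficients in one identity. The equation for $R$ expresses the same two moments in terms of $K$. We need no bijections, operator formulas for cumulants, or chain rules. We never divide by a norm in this proof, so non-faithful states need no separate treatment.

The guiding idea, to use the mean as the parameter, comes from exponential families, and Bryc [Bry09] applied it to the kernel $(1-xz)^{-1}$. For compactly supported measures on the line, Fakhfakh [Fak17, Theorem 3.2] passes from orthogonality to a quadratic variance, then to a recursion, and back. We follow the same cycle. In that setting, Bryc, Fakhfakh and Młotkowski [BFM17] showed that orthogonality to the polynomial of degree two already controls the variance. Our contribution is a formal version of this approach which works for non-commuting variables and yields both cumulant equations.

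Section 2 fixes notation, Section 3 computes the two moments, and Section 4 proves the theorem. The appendix, which the rest does not use, treats the continued fraction of [Ans09, Theorem 12]. We do not revisit the applications given in [Ans09].

## 2. Preliminaries

**2.1. Polynomials and states.** Let $\mathbb C\langle\mathbf x\rangle$ be the $*$-algebra of polynomials in self-adjoint non-commuting variables $x_1,\dots,x_d$. For a word $u=(u(1),\dots,u(n))$ in the letters $1,\dots,d$, put $|u|=n$ and $x_u=x_{u(1)}\cdots x_{u(n)}$, with $x_\emptyset=1$. Products from other $d$-tuples are written in the same way. A family $\{P_u\}$ is *monic* if $P_u=x_u+{}$terms of lower degree. Such a family is a basis.

A *functional* is a linear map $\varphi:\mathbb C\langle\mathbf x\rangle\to\mathbb C$ with $\varphi[1]=1$. We write $\langle f,g\rangle=\varphi[f^*g]$, and call $\varphi$ a *state* if this form is Hermitian and positive semidefinite. A family is *orthogonal* if $\langle P_u,P_v\rangle=0$ for $u\ne v$. Zero means and identity covariance are the conditions $\varphi[x_i]=0$ and $\varphi[x_ix_j]=\delta_{ij}$.

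**2.2. Operations on power series.** We use formal series in non-commuting variables $z_1,\dots,z_d$ with coefficients in $\mathbb C\langle\mathbf x\rangle$. The $z$'s commute with the $x$'s, $\mathbf x\cdot\mathbf z=\sum_i x_iz_i$, and $\varphi$ acts on coefficients. The left derivatives $\mathbf D=(D_1,\dots,D_d)$ are defined by
$$F=F(0)+\sum_i z_i\,D_iF .$$
They commute with $\varphi$ and with multiplication by $x_j$, and
$$D_i(FG)=(D_iF)\,G\qquad\text{if }F(0)=0. \tag{1}$$

A *change of variables* is a tuple $\mathbf V$ of scalar series with $V_i=z_i+{}$higher-order terms. These tuples form a group under composition, with inverses denoted by $\mathbf V^{\langle-1\rangle}$. The substitution $F\mapsto F(\mathbf V)$ is an algebra automorphism commuting with $\varphi$. In particular, every series has a unique expansion $\sum_u f_uV_u$ with $f_u\in\mathbb C\langle\mathbf x\rangle$.

**2.3. Cumulants.** Let $M=\sum_{u\neq\emptyset}\varphi[x_u]z_u$, and let $\mathbf S$ be the change of variables $S_i=(1+M)z_i$. The Boolean and free cumulant generating functions are defined by
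$$1-\eta=(1+M)^{-1},\qquad R(\mathbf S)=M. \tag{2}$$
These are the usual definitions [SW97], [NS06, Lecture 16]. To get them from the sums over interval or non-crossing partitions, sort the partitions by the class of the last point.

**2.4. A recursion and its Fock space form.** Given complex numbers $B_{ij}^k$ and $C_{ij}$, define a monic family by $P_\emptyset=1$, $P_i=x_i$ and
$$x_iP_{(k,v)}=P_{(i,k,v)}+\sum_jB_{ij}^kP_{(j,v)}+\delta_{ik}\bigl(1+C_{k,v(1)}\bigr)P_v . \tag{3}$$
Here and below, $C_{k,v(1)}$ means $0$ when $v=\emptyset$. Let $\varphi_{C,\{T_i\}}$ be the functional that vanishes on all $P_u$ with $u\neq\emptyset$.

This is the Fock functional of [Ans07, Ans09]. Indeed, rename $P_u$ as $e_u=e_{u(1)}\otimes\dots\otimes e_{u(n)}$ in $\bigoplus_{n\geq0}(\mathbb C^d)^{\otimes n}$, and $P_\emptyset$ as $\Omega$. Then (3) says that $x_i$ acts as
$$X_i=a_i^++T_i+a_i^-(I+C),\qquad T_ie_k=\sum_jB_{ij}^ke_j,\qquad C(e_k\otimes e_l)=C_{kl}\,e_k\otimes e_l .$$
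Here $a_i^+e_v=e_{(i,v)}$, $a_i^-e_{(k,v)}=\delta_{ik}e_v$ and $a_i^-\Omega=0$. The operators $T_i$ and $C$ act on the leftmost factors, and vanish on tensors that are too short. The value $\varphi_{C,\{T_i\}}[f]$ is the coefficient of $\Omega$ in $f(\mathbf X)\Omega$.

**Lemma 1.** *Put $N_\emptyset=1$ and $N_{(k,v)}=(1+C_{k,v(1)})N_v$. If $\varphi_{C,\{T_i\}}$ is a state, then the family (3) satisfies $\langle P_u,P_v\rangle=\delta_{uv}N_u$.*

*Proof.* By symmetry we may assume $n=|u|\le|v|$. Expand $x_u^*P_v=x_{u(n)}\cdots x_{u(1)}P_v$ by (3). Multiplication by $x_i$ can shorten an index only by deleting an initial letter $i$. So $P_\emptyset$ is reached in $n$ steps only if $v=u$, and then with coefficient $N_u$. Thus $\langle x_u,P_v\rangle=\delta_{uv}N_u$. By the same formula, the lower-order terms of $P_u$ contribute nothing. ∎

## 3. Boolean and free Appell polynomials

The series $A$ and $K$ of the introduction generate the Boolean and the free Appell polynomials of $\varphi$. Both families are monic. The first proposition is [Ans09, Proposition 5].

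**Proposition 1.** *For every functional $\varphi$, we have $K(\mathbf S)=A$ and $\varphi[A]=\varphi[K]=1$. Hence $K(\mathbf U)=A(\mathbf V)$ for scalar tuples without constant terms related by $\mathbf U=(1+M(\mathbf V))\mathbf V$, or equivalently by $\mathbf V=(1+R(\mathbf U))^{-1}\mathbf U$.*

*Proof.* By (2),
$$K(\mathbf S)^{-1}=1+M-\mathbf x\cdot\mathbf S=(1+M)(1-\mathbf x\cdot\mathbf z)=A^{-1}.$$
Also $\varphi[A]=(1+M)(1-\eta)=1$, and so $\varphi[K]=1$. The two relations say $\mathbf U=\mathbf S(\mathbf V)$ and $\mathbf V=\mathbf S^{\langle-1\rangle}(\mathbf U)$, because $(1+R(\mathbf S))^{-1}\mathbf S=\mathbf z$. ∎

**Proposition 2.** *For every functional $\varphi$ with zero means,*
$$x_iA=D_iA+D_i\eta,\qquad x_iK=D_iK+(D_iR)K, \tag{4}$$
*and*
$$\varphi[x_jA]=D_j\eta=(D_jR)(\mathbf S), \tag{5}$$
$$\varphi[x_jx_iA]=D_iD_j\eta=\bigl(D_iD_jR+D_iR\,D_jR\bigr)(\mathbf S). \tag{6}$$

*Proof.* By definition,
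$$A=1-\eta+(\mathbf x\cdot\mathbf z)A,\qquad K=1-RK+(\mathbf x\cdot\mathbf z)K.$$
Applying $D_i$ and using (1) gives (4). Applying $\varphi$ to (4) gives
$$\varphi[x_iA]=D_i\eta,\qquad \varphi[x_iK]=D_iR.$$
Now multiply (4) on the left by $x_j$ and apply $\varphi$. Since $\varphi[x_j]=0$, we get
$$\varphi[x_jx_iA]=D_iD_j\eta,\qquad \varphi[x_jx_iK]=D_iD_jR+D_iR\,D_jR .$$
Finally, use $K(\mathbf S)=A$. ∎

The identities (4) are the Appell recursions of [Ans09] and [Ans04], written for generating functions.

## 4. Boolean Meixner polynomials

**4.1. Meixner states.** A *Boolean Sheffer family* of $\varphi$ is defined by $\sum_uP_uz_u=A(\mathbf V)$, and a *free Sheffer family* by $\sum_uP_uz_u=K(\mathbf U)$, where $\mathbf V$ and $\mathbf U$ are changes of variables. All these families are monic. A state is *Boolean Meixner* or *free Meixner* if one of its Sheffer families of that kind is orthogonal.

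**Theorem 3.** *Let $\varphi$ be a state on $\mathbb C\langle\mathbf x\rangle$, not necessarily faithful, with zero means and identity covariance. The following are equivalent.*

(a) *$\varphi$ is free Meixner.*

(b) *$\varphi$ is Boolean Meixner.*

(c) *There are numbers $B_{ij}^k$, $C_{ij}$ such that for all $i,j$,*
$$D_iD_j\eta=\delta_{ij}+\sum_kB_{ij}^k\,D_k\eta+(1+C_{ij})\,D_i\eta\,D_j\eta . \tag{7}$$

(d) *There are numbers $B_{ij}^k$, $C_{ij}$ such that for all $i,j$,*
$$D_iD_jR=\delta_{ij}+\sum_kB_{ij}^k\,D_kR+C_{ij}\,D_iR\,D_jR . \tag{8}$$

(e) *There are numbers $B_{ij}^k$, $C_{ij}$ such that $\varphi=\varphi_{C,\{T_i\}}$.*

*The numbers in (c), (d) and (e) are the same. The orthogonal Sheffer family is unique and is common to both theories. It satisfies (3), and corresponds to $\mathbf V=(\mathbf D\eta)^{\langle-1\rangle}$ and $\mathbf U=(\mathbf DR)^{\langle-1\rangle}$.*

*Proof.* Put $y_i=D_i\eta$. Since $\eta=\sum_iz_i^2+{}$higher-order terms, $\mathbf y$ is a change of variables.

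(a) ⇔ (b). By Proposition 1, the two kinds of Sheffer families are the same.

(c) ⇔ (d). By (5) and (6), the invertible substitution of $\mathbf S$ turns (8) into (7).

(b) ⇒ (c). Let $A(\mathbf V)$ generate an orthogonal family $\{P_u\}$. Then $A=\sum_uP_uW_u$ with $\mathbf W=\mathbf V^{\langle-1\rangle}$. The polynomial $P_j$ is monic and orthogonal to $1$, so $P_j=x_j$. By (5),
$$y_j=\sum_u\langle x_j,P_u\rangle W_u=W_j .$$
Thus $\mathbf V=\mathbf y^{\langle-1\rangle}$. Next, $x_ix_j-P_{(i,j)}$ has degree at most one, so it is orthogonal to all $P_u$ with $|u|\ge2$. By (6),
$$D_iy_j=\sum_u\langle x_ix_j,P_u\rangle y_u=\delta_{ij}+\sum_k\varphi[x_jx_ix_k]\,y_k+\langle P_{(i,j)},P_{(i,j)}\rangle\,y_iy_j .$$
This is (7).

(c) ⇒ (e) and (b). Expand $A=\sum_uP_uy_u$, so that $\{P_u\}$ is the Boolean Sheffer family for $\mathbf V=\mathbf y^{\langle-1\rangle}$. By (1), $D_i(y_jy_v)=(D_iy_j)y_v$. So (4) and (7) give
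$$\sum_ux_iP_u\,y_u=y_i+\sum_{j,v}P_{(j,v)}\Bigl(\delta_{ij}+\sum_kB_{ij}^ky_k+(1+C_{ij})y_iy_j\Bigr)y_v .$$
The constant terms give $P_i=x_i$, and the coefficients of $y_{(k,v)}$ give (3). Since $\varphi[A]=1$, we have $\varphi[P_u]=0$ for $u\ne\emptyset$. Hence $\varphi=\varphi_{C,\{T_i\}}$. Up to this point $\varphi$ could be any functional with zero means and identity covariance. As it is a state, Lemma 1 shows that $\{P_u\}$ is orthogonal.

(e) ⇒ (c). Equation (7) prescribes the coefficient of $z_jz_iz_v$ in $\eta$ in terms of coefficients of lower degree. So it has a solution of the form $\sum_iz_i^2+{}$higher-order terms. By (2), this solution is the Boolean cumulant generating function of a functional $\psi$ with zero means and identity covariance. The previous paragraph gives $\psi=\varphi_{C,\{T_i\}}=\varphi$.

The implications between (c), (d) and (e) preserve the numbers $B_{ij}^k$, $C_{ij}$. These are determined by (7), since expansions in the $y_u$ are unique. We saw that orthogonality forces $\mathbf V=\mathbf y^{\langle-1\rangle}$. For the corresponding $\mathbf U=\mathbf S(\mathbf V)$, equation (5) gives $(\mathbf DR)(\mathbf U)=\mathbf y(\mathbf V)=\mathbf z$. ∎

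**Remark 1.** Think of $f\mapsto\varphi[fA]$ as a formal expectation. By (5) its means are the $y_i$. By (6), equation (7) gives its second moments and equation (8) gives its covariances. This is why $1+C_{ij}$ appears in one and $C_{ij}$ in the other.

**Remark 2.** In [Ans07], free Meixner states are also described by having orthogonal polynomials generated by $F(1-\mathbf x\cdot\mathbf V)^{-1}$, for a scalar series $F$ with $F(0)=1$. This is the same as (b). The series equals $(1-\mathbf x\cdot\mathbf V')^{-1}F$ with $V_i'=FV_iF^{-1}$, and it has expectation $1$ exactly when $F=1-\eta(\mathbf V')$.

**4.2. The range of the parameters.** Theorem 3 imposes no conditions on the coefficients. Those listed in [Ans07, Ans09] hold automatically, and every choice that satisfies them occurs. The check is the usual one for Favard's theorem; compare [Ans08b, Corollary 7].

**Proposition 4.** *The functional $\varphi_{C,\{T_i\}}$ is a state if and only if $I+C\ge0$, every $T_i$ is Hermitian, and every $T_i\otimes I$ commutes with $C$.*

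*Proof.* For the family (3), define a sesquilinear form by $(P_u,P_v)=\delta_{uv}N_u$. If the functional is a state, this is its inner product, by Lemma 1. Then $1+C_{ij}=N_{(i,j)}\ge0$, and multiplication by each $x_i$ is symmetric. Conversely, if these two properties hold, the form is positive semidefinite and
$$\varphi_{C,\{T_i\}}[f^*g]=(1,f^*g)=(f,g),$$
so the functional is a state.

It remains to decide when $x_i$ is symmetric, given $I+C\geq0$. Its raising and lowering parts are adjoint to each other, by the definition of $N_u$. Its middle part is symmetric exactly when
$$B_{ij}^k\,N_{(j,v)}=\overline{B_{ik}^j}\,N_{(k,v)}\qquad\text{for all }j,k,v.$$
For $v=\emptyset$ this says that $T_i$ is Hermitian. For $v$ beginning with $l$, it then reads $B_{ij}^k(C_{jl}-C_{kl})N_v=0$. Since $N_{(l)}=1$, these conditions amount to $B_{ij}^k(C_{jl}-C_{kl})=0$, which is the commutation relation. ∎

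## Appendix A. Continued fractions

In this appendix the means and covariance are arbitrary. Let $\mathcal T_i$ and $\mathcal C$ be operators on $\bigoplus_n(\mathbb C^d)^{\otimes n}$ that preserve each summand, with restrictions $\mathcal T_i^{(n)}$ and $\mathcal C^{(n)}$. Put
$$\mathcal X_i=a_i^++\mathcal T_i+a_i^-\mathcal C,$$
and let $\varphi_{\mathcal C,\{\mathcal T_i\}}[f]$ be the coefficient of $\Omega$ in $f(\mathcal X_1,\dots,\mathcal X_d)\Omega$. The next lemma is part of [Ans08a, Theorem 2]. We include a proof.

**Lemma 2.** *Every state $\varphi$ with a monic orthogonal family $\{P_u\}$ equals some $\varphi_{\mathcal C,\{\mathcal T_i\}}$ with $\mathcal C$ diagonal and non-negative.*

*Proof.* Write $\|f\|^2=\langle f,f\rangle$. By the Cauchy–Schwarz inequality, the polynomials of norm zero are those orthogonal to everything. So they form a left ideal on which $\varphi$ vanishes. Reading fractions with zero denominator as $0$, set $\mathcal C\Omega=0$ and
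$$\mathcal Ce_{(i,v)}=\frac{\|P_{(i,v)}\|^2}{\|P_v\|^2}\,e_{(i,v)},\qquad \mathcal T_ie_u=\sum_{|v|=|u|}\frac{\langle P_v,x_iP_u\rangle}{\|P_v\|^2}\,e_v .$$
The polynomial $x_iP_u-P_{(i,u)}$ has degree at most $|u|$, and for $|v|<|u|$,
$$\langle P_v,x_iP_u\rangle=\langle x_iP_v,P_u\rangle=\delta_{(i,v),u}\|P_u\|^2 .$$
Expanding that polynomial in the family $\{P_v\}$ shows that the linear map $J:e_u\mapsto P_u$ satisfies $J\mathcal X_i\equiv x_iJ$ modulo the ideal. Hence $Jf(\mathcal X_1,\dots,\mathcal X_d)\Omega\equiv f$. Now apply $\varphi$. ∎

**Theorem 5.** *Let $\varphi=\varphi_{\mathcal C,\{\mathcal T_i\}}$; for instance, $\varphi$ may be any state with a monic orthogonal family. Then $1+M=F_0$, where $F_0$ is the continued fraction defined by the $d^n\times d^n$ matrix series*
$$F_n=\Bigl(I-\sum_iz_i\mathcal T_i^{(n)}-\sum_{j,k}z_j\,a_j^-\,\mathcal C^{(n+1)}F_{n+1}\,a_k^+\,z_k\Bigr)^{-1},\qquad n\ge0. \tag{9}$$

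*Proof.* The terms of $F_n$ of degree at most $r$ depend only on the terms of $F_{n+1}$ of degree at most $r-2$. So (9) has a unique solution, which is the limit of the finite fractions.

Put $L=\sum_ka_k^+z_k$, $h_{-1}=0$, $h_0=F_0\Omega$, and $h_n=F_nLh_{n-1}$ for $n\ge1$. The series $h_n$ has no terms of degree below $n$, so $h=\sum_nh_n$ is well defined. By (9), the component of $(1-\sum_iz_i\mathcal X_i)h$ in $(\mathbb C^d)^{\otimes n}$ is
$$h_n-\sum_iz_i\mathcal T_ih_n-\sum_jz_ja_j^-\mathcal C F_{n+1}Lh_n-Lh_{n-1}=F_n^{-1}h_n-Lh_{n-1}=\delta_{n0}\Omega .$$
Therefore $h=(1-\sum_iz_i\mathcal X_i)^{-1}\Omega$. The coefficients of $\Omega$ on the two sides are $F_0$ and $1+M$. ∎

This argument is block Gaussian elimination, which is classical for $d=1$. The lattice path interpretation of that case is in [Fla80].
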